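# TIME PERIODIC CONDUCTORS AND THE LIMITS OF DYNAMIC PROGRAMMING FOR OPTIMAL DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamilton-Jacobi error estimate of Carlsson, Sandberg and Szepessy assumes that a stationary design problem and its time dependent extension have the same long time value. We show that this can fail for impedance tomography with conductivities $1\pm\kappa$, and we find the sharp order of the defect. In every bounded simply connected planar Lipschitz domain, and for every $0<\kappa<1$, there is a single experiment whose time dependent value is zero but which no time independent conductivity, of any contrast or anisotropy, can fit. For arbitrary data the two optimal residuals differ by $\mathcal O(\kappa^2)$ as $\kappa\to0$. Two explicit currents attain this order in every bounded Lipschitz domain of dimension at least two. For these currents, suitable data and $\kappa\le1/2$, the time dependent problem underestimates the regularization error by a fixed fraction, however small the regularization.

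**Contents**

1. Introduction to Time Dependent Designs
2. Stationary and Time Dependent Reconstruction
   - 2.1. Derivation of Relaxed Controls
   - 2.2. Derivation of an Upper Bound
3. Three Lower Bounds
   - 3.1. One Experiment
   - 3.2. Two Experiments
   - 3.3. Regularization Error

## 1. Introduction to Time Dependent Designs

A stationary design problem can be embedded in a control problem by adding a time derivative to the state equation and letting the design vary in time. This makes the Hamilton-Jacobi theory available. Carlsson, Sandberg and Szepessy [5] use it to estimate errors of regularization and discretization by differences of Hamiltonians. To return to the stationary problem, their Theorem 2.1 assumes that the optimal average cost over a long time tends to the stationary optimal cost. This is condition (19) in the preprint version of [5], whose numbering we follow.

The condition is a weak form of the turnpike property, surveyed in [13]. Results of this kind are known for two-phase designs that are fixed in time [3] and for moving shapes that act as sources [7]. On the other hand, periodic controls can outperform steady ones [6]. Here the control multiplies the highest derivatives and may move freely, and the question is whether this freedom helps.

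We answer the question for impedance tomography, the third application in [5]. It helps at every contrast, and in the plane one experiment suffices. The reason is a property of parabolic equations which may be of independent interest. A time periodic symmetric conductivity, arbitrarily close to the identity, can sustain a smooth periodic potential that equals $\operatorname{Re}(e^{z^3}/z)$ outside a disc. From the outside, this source free body looks like a stationary one containing a dipole. The argument principle forbids this for every time independent conductivity.

We also determine how much of the error estimate survives without the assumption. For conductivities $1\pm\kappa$ and fixed data, the stationary and time dependent regularization errors agree up to $\mathcal O(\kappa^2)$ as $\kappa\to0$, and this order is sharp. For two explicit currents, the time dependent problem fits every perturbation of the homogeneous data of size at most $c\kappa^2$ in $C^2$. The stationary problem fits only those in a hyperplane. All our examples have inconsistent data, as they must, since both values vanish for data produced by an admissible stationary conductivity.

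The closest earlier work concerns loss of reciprocity. Space-time homogenization of symmetric coefficients can produce a nonsymmetric matrix, see Akagi and Oka [1], and Nyström [11] constructs travelling media with this property by prescribing their correctors. Section 3.2 uses the same mechanism. What is added there is the exact fit of a whole ball of data, in the closure of two-phase designs, at the optimal order in $\kappa$. Section 3.1 needs a different mechanism, since its data cannot be fitted by nonsymmetric stationary matrices either. In one dimension, the effective drift found in [12] requires modulation of the capacity as well as the conductivity, cf. [8]. Our capacity is constant.

## 2. Stationary and Time Dependent Reconstruction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain, and let $V:=\{v\in H^1(\Omega):\int_\Omega v\,dx=0\}$. After scaling time and currents, the two conductivities are $\sigma_\pm=1\pm\kappa$, with $0<\kappa<1$. The data are currents $q_j\in L^2(\partial\Omega)$ of mean zero and potentials $\varphi_j^*\in L^2(\partial\Omega)$, for $j=1,\dots,N$.

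We write $\|\cdot\|$ for the norm in $L^2(\Omega)$, and $\|\cdot\|_\partial$ and $\langle\cdot,\cdot\rangle_\partial$ for the norm and inner product in $L^2(\partial\Omega)$, with summation over experiments. Choose $C_\Omega$ so that $\|v\|+\|v\|_\partial\le C_\Omega\|\nabla v\|$ on $V$.

The state equation and the cost are

$$
\langle\partial_t\varphi_j,v\rangle+\int_\Omega\sigma\nabla\varphi_j\cdot\nabla v\,dx=\int_{\partial\Omega}q_jv\,ds\quad(v\in V),\qquad h(\varphi):=\|\varphi-\varphi^*\|_\partial^2. \tag{1}
$$

Let $u=(u_1,\dots,u_N)\in V^N$ be the stationary solution for $\sigma\equiv1$. Define

$$
\begin{aligned}
S&:=\inf\big\{h(\varphi)\ \big|\ \sigma:\Omega\to\{\sigma_\pm\},\ \varphi\text{ is the stationary solution of (1)}\big\},\\
\mathcal U(\phi,T)&:=\inf\Big\{\int_0^Th(\varphi)\,dt\ \Big|\ \sigma:\Omega\times(0,T)\to\{\sigma_\pm\},\ \varphi(0)=\phi\Big\}.
\end{aligned}
$$

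By the energy inequality, solutions with initial data in a bounded subset of $L^2$ stay bounded in $L^2$ and have cost at most $C(1+T)$, uniformly in the control. Two solutions with the same control satisfy

$$
2\sigma_-\int_0^\infty\|\nabla(\varphi-\varphi')\|^2dt\le\|\varphi(0)-\varphi'(0)\|^2 .
$$

A bounded change of initial data therefore changes the cost by at most $C\sqrt{1+T}$. Repeating a control $n$ times gives

$$
\mathcal U(0,nT)\le n\big(\mathcal U(0,T)+C\sqrt{1+T}\big). \tag{2}
$$

Since $\mathcal U$ is nondecreasing in $T$, the limit

$$
D:=\lim_{T\to\infty}\mathcal U(\phi,T)/T
$$

exists and is independent of $\phi$. Clearly $0\le D\le S$. Condition (19) of [5] requires $D=S$, and the same for the approximate problem.

**Example 2.1** (Regularization by a hyperbola). *The Hamiltonian contains the function $\mathfrak h(v)=\min_\sigma\sigma v=v-\kappa|v|$. Up to the normalization of $\delta$, the computations in [5] replace it by*

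$$
\mathfrak h_\delta(v)=v-\sqrt{\kappa^2v^2+\delta^2}=\min_{\sigma_-\le\sigma\le\sigma_+}\Big\{\sigma v-\delta\sqrt{1-(\sigma-1)^2/\kappa^2}\Big\}.
$$

*This corresponds to controls with values in $[\sigma_-,\sigma_+]$ and the running cost*

$$
h(\varphi)+\delta p(\sigma)-\delta|\Omega|,\qquad p(\sigma):=\int_\Omega\Big(1-\sqrt{1-(\sigma-1)^2/\kappa^2}\Big)dx .
$$

*Let $S_\delta$ and $D_\delta$ be its stationary and long time values. The argument for (2), applied to $h+\delta p$, shows that $D_\delta$ exists. In the notation of [5],*

$$
E=S_\delta-S,\qquad \lim_{T\to\infty}\tilde E/T=D_\delta-D,
$$

*and the conclusion of Theorem 2.1 there is that these two numbers are equal.*

### 2.1. Derivation of Relaxed Controls

We shall construct matrix valued conductivities, and must show that two-phase controls approximate them. Consider the compact convex sets

$$
\begin{aligned}
\mathcal K_0&:=\{\lambda I:\sigma_-\le\lambda\le\sigma_+\},\\
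\mathcal K_1&:=\Big\{\lambda I+B:\ |\lambda-1|\le\frac\kappa2,\ B=B^T,\ |B|\le\frac{\kappa^2}{224d}\Big\},
\end{aligned}
$$

where $|B|$ is the operator norm. We use two facts from the theory of Murat and Tartar, see [2, Chapters 1 and 2].

(a) A symmetric matrix with eigenvalues $\lambda_j\in(\sigma_-,\sigma_+)$ is a sequential laminate of the two phases if there are $\vartheta\in(0,1)$ and $\alpha_j\ge0$, with $\sum_j\alpha_j=1$, such that

$$
(1-\vartheta)y_j=1+\vartheta a\alpha_j,\qquad y_j:=\frac{2\kappa}{\lambda_j-\sigma_-},\quad a:=\frac{2\kappa}{\sigma_-}. \tag{3}
$$

(b) A measurable field $A(x)$ of such laminates and pure phases is the $H$-limit of functions $\sigma_n:\Omega\to\{\sigma_\pm\}$. In particular, if $v_n\rightharpoonup v$ in $H^1(\Omega)$ and $\operatorname{div}(\sigma_n\nabla v_n)$ is bounded in $L^2(\Omega)$, then $\sigma_n\nabla v_n\rightharpoonup A\nabla v$ in $L^2(\Omega)$.

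Let $\bar y$ be the mean of the $y_j$. Summing (3) gives $1-\vartheta=(1+a/d)/(\bar y+a/d)$, and then $\alpha_j\ge0$ is equivalent to

$$
\bar y-y_j\le\frac ad(y_j-1).
$$

This is immediate for scalar matrices. In $\mathcal K_1$ we have $\kappa/4\le\lambda_j-\sigma_-\le7\kappa/4$, so $y_j\ge8/7$ and $|y_i-y_j|\le2\kappa/(7d)$. The inequality holds there too. Thus (b) applies to fields with values in $\mathcal K_0$ or in $\mathcal K_1$. By compactness of the trace, the stationary costs of $\sigma_n$ converge to that of $A$.

Next let $A(x,t)$ take values in one of these sets and be piecewise constant in $t$. Choose $\sigma_n$ by (b) on each time interval. The solutions $\varphi_n$ are bounded in $L^2(0,T;V)\cap H^1(0,T;V')$. By the Aubin-Lions lemma a subsequence converges weakly in this space, with strongly convergent traces in $L^2((0,T)\times\partial\Omega)$. For a test function $\zeta(t)$ supported in one interval, $v_n:=\int\zeta\varphi_n\,dt$ satisfies

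$$
\operatorname{div}(\sigma_n\nabla v_n)=-\int\zeta'\varphi_n\,dt .
$$

Hence (b) identifies the limit flux, and the limit solves (1) with conductivity $A$.

Finally, approximate a general $A$ by its averages $A_n$ over short time intervals. They lie in the same convex set. The energy inequality bounds the change of the solution in $L^2(0,T;V)$ by a constant times the space-time $L^2$ norm of $(A_n-A)\nabla\varphi$, which tends to zero. We have proved

**Lemma 2.1.** *Admitting also measurable controls with values in $\mathcal K_0$, or with values in $\mathcal K_1$, does not change $S$, $\mathcal U$ or $D$.*

### 2.2. Derivation of an Upper Bound

Take a control with values in $[\sigma_-,\sigma_+]$ and start at $\varphi(0)=u$. Let $[\,\cdot\,]$ denote the average over $0<t<T$. The difference $\tilde\varphi:=\varphi-u$ satisfies

$$
\langle\partial_t\tilde\varphi_j,v\rangle+\int_\Omega\sigma\nabla\tilde\varphi_j\cdot\nabla v\,dx=-\int_\Omega(\sigma-1)\nabla u_j\cdot\nabla v\,dx . \tag{4}
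$$

Testing with $\tilde\varphi_j$ gives

$$
\sigma_-\big[\|\nabla\tilde\varphi\|^2\big]^{1/2}\le\big[\|(\sigma-1)\nabla u\|^2\big]^{1/2}\le\kappa\|\nabla u\| . \tag{5}
$$

The average flux is

$$
[\sigma\nabla\varphi]=[\sigma]\nabla[\varphi]+\big[(\sigma-[\sigma])\nabla\tilde\varphi\big].
$$

At each point the variance of $\sigma$ in time is at most $\kappa^2$. By (5), the last term has norm at most $\kappa^2\|\nabla u\|/\sigma_-$.

Let $\psi$ be the stationary solution for $[\sigma]$. Average (1), subtract the equation for $\psi$, and test with $[\varphi]-\psi$. Uniformly in the control,

$$
\|[\varphi]-\psi\|_\partial\le\gamma+\mathcal O(1/T),\qquad\gamma:=C_\Omega\frac{\kappa^2}{(1-\kappa)^2}\|\nabla u\| .
$$

Since $h$ and $p$ are convex,

$$
h(\psi)^{1/2}\le[h(\varphi)]^{1/2}+\gamma+\mathcal O(1/T),\qquad p([\sigma])\le[p(\sigma)] .
$$

Every stationary state satisfies $h(\psi)^{1/2}\le M:=\|\varphi^*\|_\partial+C_\Omega\|\nabla u\|/\sigma_-$. Hence also $h(\psi)\le[h(\varphi)]+2\gamma M+\mathcal O(1/T)$. Minimizing over controls, letting $T\to\infty$ and using Lemma 2.1, we obtain

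**Theorem 2.1.** *For all data, all $N$ and all $\delta\ge0$,*

$$
0\le\sqrt S-\sqrt D\le\gamma,\qquad 0\le S_\delta-D_\delta\le2\gamma M .
$$

*Consequently, without any assumption on the long time behavior, the regularization error in Example 2.1 satisfies*

$$
\Big|E-\lim_{T\to\infty}\tilde E/T\Big|\le2\gamma M .
$$

## 3. Three Lower Bounds

In each construction we first choose a potential and a flux, and then read off the conductivity. This order is familiar from counterexamples to unique continuation, e.g. [9].

### 3.1. One Experiment

Let $d=2$, $z=x_1+ix_2$, $\operatorname{curl}v:=(\partial_2v,-\partial_1v)$ and

$$
m(z):=e^{z^3}/z .
$$

Fix $0<\eta<1$. We shall find $\nu>0$ and smooth fields $\varphi$ and $J$ on $\mathbb R^2\times\mathbb R$, of period $2\pi$ in time, such that

$$
\nu\,\partial_t\varphi=\operatorname{div}J,\qquad|J-\nabla\varphi|\le\eta|\nabla\varphi|, \tag{6}
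$$

and such that $\varphi=\operatorname{Re}m$ and $J=\nabla\varphi$ outside a disc. Below, $\chi_R(z):=\chi(|z|/R)$, where the fixed smooth cutoff $\chi$ equals one on $[0,1]$ and zero on $[2,\infty)$.

*Step 1: entire functions with imaginary asymptotic values.* Let $\theta(t):=\theta_0\sin t$, where $\theta_0$ is a zero of the Bessel function of order zero. Then

$$
\int_0^{2\pi}e^{i\theta(t)}dt=0. \tag{7}
$$

With $\beta:=\Gamma(2/3)/\Gamma(4/3)<3$, define

$$
F(z,t):=\int_0^z\big(3e^{i\theta}\zeta+\beta e^{-i\theta}\big)e^{\zeta^3}d\zeta .
$$

Integrals of this type are classical, cf. [10]. The only critical point of $F$ is $z_0(t)=-\beta e^{-2i\theta}/3$. It is simple and lies in the unit disc.

Let $\omega=e^{2\pi i/3}$. Along the ray $z=-\omega^jr$, $r\to\infty$, $j=0,1,2$, the function $F$ tends to

$$
\Gamma(2/3)\big(e^{i\theta}\omega^{-j}-e^{-i\theta}\omega^j\big)=ib_j(t),\qquad b_j:=2\Gamma(2/3)\sin(\theta-2\pi j/3).
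$$

These limits are purely imaginary, and by (7) they have time average zero. The construction rests on these two properties.

Let $\Sigma_j$ be the closed sector of half opening $\pi/3$ about this ray. We claim that, uniformly in $t$,

$$
|F-ib_j-e^{i\theta}m|\le C|m|/|z|\qquad(z\in\Sigma_j,\ |z|\ge2). \tag{8}
$$

The function inside the modulus has derivative

$$
F'-e^{i\theta}m'=\big(\beta e^{-i\theta}+e^{i\theta}z^{-2}\big)e^{z^3}. \tag{9}
$$

The variable $w=z^3$ maps the interior of $\Sigma_j$ onto $\mathbb C\setminus[0,\infty)$. The derivative with respect to $w$ is $\mathcal O(|w|^{-2/3}|e^w|)$ for $|w|\ge1$. The function tends to zero along the negative axis and hence, by integration over circular arcs, throughout $|\arg w-\pi|\le\pi/3$. Now integrate along $w+se^{\pm3\pi i/4}$, $s\ge0$, choosing the sign so that the ray stays in the same upper or lower half plane as $w$. On this ray the modulus is at least $|w|/\sqrt2$, and the exponential has modulus $|e^w|e^{-s/\sqrt2}$. This proves (8).

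The set

$$
\mathcal M:=\{z:\operatorname{Re}z^3\ge|z|^3/2\}
$$

consists of three sectors around the boundary rays of the $\Sigma_j$. In $\mathcal M$, both $|m|$ and $|m'|$ grow faster than any power of $|z|$. Use a fixed smooth partition of unity in $\arg z$ to combine the $b_j$ into a real function $b(z,t)$ that equals $b_j$ on $\Sigma_j\setminus\mathcal M$. Then $b$ has time average zero and $\nabla b=0$ outside $\mathcal M$. By (8) and (9), the function $G:=F-ib-e^{i\theta}m$ satisfies

$$
|G|\le C|m|/|z|,\qquad|\nabla G|\le C|z||m|\qquad(|z|\ge2). \tag{10}
$$

*Step 2: removing the phase.* For $R>2$, put $f:=F$ in $|z|\le R$ and

$$
f:=e^{i\theta\chi_R}m+\chi_RG+ib\qquad\text{in }|z|\ge2 .
$$

The two definitions agree where both apply, and $f=m+ib$ for $|z|\ge2R$. For $|z|\ge R$, (10) gives

$$
|\partial_{\bar z}f|+|\partial_zf-e^{i\theta\chi_R}m'|\le C|z||m|\le\frac CR|m'|,
$$

since $|m'|\ge2|z|^2|m|$. The constant is independent of $R$ and $t$.

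Set $U:=\operatorname{Re}f$ and $J^0:=\operatorname{curl}\operatorname{Im}f$. In complex notation, $\nabla U=\overline{\partial_zf}+\partial_{\bar z}f$ and $J^0=\overline{\partial_zf}-\partial_{\bar z}f$. We can therefore fix $R$ so large that

$$
|J^0-\nabla U|\le\tfrac\eta2|\nabla U|\ \text{ everywhere},\qquad|\nabla U|\ge\tfrac12|m'|\ \text{ for }|z|\ge R . \tag{11}
$$

Moreover $\operatorname{div}J^0=0$, and $U=\operatorname{Re}m$ for $|z|\ge2R$.

*Step 3: including the time derivative.* The function $\partial_tU$ is supported in $|z|\le2R$. Let

$$
\ell(x,t):=\int_{-\infty}^{x_1}\partial_tU(s,x_2,t)\,ds,\qquad W:=\ell\,e_1-\ell(z_0(t),t)\operatorname{curl}(x_2\chi_R).
$$

Then $\operatorname{div}W=\partial_tU$ and $W(z_0(t),t)=0$. The field $W$ is bounded, has bounded derivatives, and is supported in the half strip

$$
\Pi:=\{x_1\ge-2R,\ |x_2|\le2R\}.
$$

Thus $|W|\le C_R\min(1,|z-z_0|)$.

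Outside a bounded set, $\Pi$ lies in $\mathcal M$. The formula for $F'$ and (11) therefore give $|\nabla U|\ge c_R\min(1,|z-z_0|)$ on $\Pi$. Fix $\nu>0$ so small that $\nu|W|\le\frac\eta2|\nabla U|$. Then $U$ and $J^1:=J^0+\nu W$ satisfy (6).

*Step 4: making the exterior flux stationary.* In $|z|>2R$ the excess flux is

$$
Y:=J^1-\nabla\operatorname{Re}m=\operatorname{curl}b+\nu\ell e_1 .
$$

It is divergence free, it is bounded together with its derivatives, and it vanishes outside $\mathcal M$ for large $|z|$. It also has time average zero. Hence $Z:=\nu^{-1}\int_0^tY\,dt'$ is periodic. For $L>2R$, define

$$
\varphi:=U+\nabla\chi_L\cdot Z,\qquad J:=J^1-(1-\chi_L)Y .
$$

Then

$$
\nu\partial_t\varphi=\operatorname{div}J^1+\nabla\chi_L\cdot Y=\operatorname{div}J .
$$

Nothing has changed in $|z|\le L$. In $|z|\ge L$, both $\nabla\varphi-\nabla\operatorname{Re}m$ and

$$
J-\nabla\varphi=\chi_LY-\nabla(\nabla\chi_L\cdot Z)
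$$

are bounded independently of $L$, and for large $L$ they vanish outside $\mathcal M$. Since $|m'|\to\infty$ in $\mathcal M$, (6) holds when $L$ is large. For $|z|\ge2L$ we have $\varphi=\operatorname{Re}m$ and $J=\nabla\varphi$, as required.

Finally define, in complex notation,

$$
A\xi:=\xi+\frac{J-\nabla\varphi}{\overline{\nabla\varphi}}\,\bar\xi ,
$$

with $A:=I$ where $\nabla\varphi=0$. This is a real symmetric matrix with $|A-I|\le\eta$ and $A\nabla\varphi=J$. Replacing $t$ by $\nu t$ proves

**Theorem 3.1.** *For every $0<\eta<1$ there are a measurable symmetric matrix field $A$, with $|A-I|\le\eta$, and a smooth function $\varphi$, periodic in time with a common period, such that*

$$
\partial_t\varphi=\operatorname{div}(A\nabla\varphi)\quad\text{in }\mathbb R^2\times\mathbb R,
$$

*and such that $A=I$ and $\varphi=\operatorname{Re}(e^{z^3}/z)$ outside a fixed disc.*

Now let $\Omega$ be simply connected, with the origin chosen in $\Omega$, and take $\eta=\kappa^2/448$. For large $k$, the solution $\varphi(kx,k^2t)$ equals $\operatorname{Re}m(kz)$ near $\partial\Omega$. Its current

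$$
q:=\partial_n\operatorname{Re}m(kz)
$$

is the tangential derivative of $\operatorname{Im}m(kz)$, so it has mean zero. The mean $c_k$ of the solution over $\Omega$ is therefore constant in time. Put

$$
\varphi^*:=\operatorname{Re}m(kz)-c_k\quad\text{on }\partial\Omega .
$$

The control $A(kx,k^2t)$ takes values in $\mathcal K_1$ and has zero cost. Lemma 2.1 gives $D=0$.

It remains to bound the stationary cost from below. We use a weak form of the argument principle for a potential and its stream function, cf. [4]. Let $\psi\in H^1(\Omega)$ be a stationary solution with current $q$ for any bounded measurable matrix $A_0(x)$ satisfying $A_0\xi\cdot\xi\ge0$. Since $\Omega$ is simply connected, $A_0\nabla\psi=\operatorname{curl}v$ for some $v\in H^1(\Omega)$. The tangential derivative of $v$ is $q$, so we may take $v=\operatorname{Im}m(kz)$ on $\partial\Omega$.

The function $m(kz)$ has one pole and no zero. Its boundary curve therefore has winding number $-1$ about every point of a small disc centered at $0$. Let $\varrho\ge0$ be smooth, supported in that disc, and of integral one. Put $Q(a,b):=\int_{-\infty}^a\varrho(s,b)\,ds$. Green's formula for the boundary curve gives

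$$
\int_{\partial\Omega}Q(\varphi^*+c_k,v)\,q\,ds=-1 .
$$

On the other hand, test the equation for $\psi$ with $Q(\psi+c_k,v)$. Since $\operatorname{curl}v\cdot\nabla v=0$,

$$
\int_{\partial\Omega}Q(\psi+c_k,v)\,q\,ds=\int_\Omega\varrho(\psi+c_k,v)\,A_0\nabla\psi\cdot\nabla\psi\,dx\ge0 .
$$

Subtraction yields $1\le\|\varrho\|_{L^\infty}\|q\|_\partial\|\psi-\varphi^*\|_\partial$, which implies

**Theorem 3.2.** *Let $\Omega\subset\mathbb R^2$ be a bounded simply connected Lipschitz domain, and let $0<\kappa<1$. There is a single experiment $(q,\varphi^*)$ for which*

$$
D=0<S .
$$

*The stationary infimum remains positive when it is taken over all bounded measurable matrix conductivities with $A_0\xi\cdot\xi\ge0$, symmetric or not, with no common bound on their size.*

### 3.2. Two Experiments

The data in Theorem 3.2 depend on $\kappa$, and we do not estimate the size of that gap. With two experiments we can fix the currents and attain the order in Theorem 2.1.

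Let $d\ge2$, and choose the origin so that $x_1>1$ in $\Omega$. Take, up to additive constants,

$$
u_1=x_1,\qquad u_2=x_1x_2,\qquad q_j=\partial_nu_j . \tag{12}
$$

The two gradients are linearly independent on $\bar\Omega$. From now on, constants depend only on $\Omega$ in these coordinates.

Every stationary state satisfies the reciprocity relation

$$
\int_{\partial\Omega}q_1\varphi_2\,ds=\int_\Omega\sigma\nabla\varphi_1\cdot\nabla\varphi_2\,dx=\int_{\partial\Omega}q_2\varphi_1\,ds .
$$

With the unit vector $g:=(-q_2,q_1)/\|q\|_\partial$, this reads

$$
\langle\varphi,g\rangle_\partial=0 . \tag{13}
$$

For the data $\varphi^*=u+r$ it follows that $S\ge\langle r,g\rangle_\partial^2$. We shall construct a periodic solution with trace $u+r$ whenever $\varepsilon:=\|r\|_{C^2(\mathbb R^d)}\le c\kappa^2$.

*Step 1: a modulation that is invisible to first order.* Fix a ball $B_0$ with closure in $\Omega$. We seek smooth periodic functions $s,w_1,w_2$, supported in $B_0$, with

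$$
\partial_tw_j-\Delta w_j=\operatorname{div}(s\nabla u_j). \tag{14}
$$

Let $\mathcal L:=i-\Delta$, $X_1:=\partial_1$ and $X_2:=x_2\partial_1+x_1\partial_2$. Then $X_2\mathcal L=\mathcal LX_2+4\partial_1\partial_2$. For a complex $\psi\in C_c^\infty(B_0)$, the functions

$$
W_1:=X_1\mathcal L\psi,\qquad W_2:=X_2\mathcal L\psi+4\partial_1\partial_2\psi
$$

have mean zero and satisfy $\mathcal LW_j=X_j\mathcal L^2\psi$. Thus $s:=\operatorname{Re}(e^{it}\mathcal L^2\psi)$ and $w_j:=\operatorname{Re}(e^{it}W_j)$ solve (14).

The quantity

$$
\mu:=\int_\Omega(w_1\partial_tw_2-w_2\partial_tw_1)\,dx=\operatorname{Im}\int_\Omega W_1\overline{W_2}\,dx
$$

is independent of time. An expression of this form gives the skew part of the homogenized matrix in [1]. The $X_j$ are skew adjoint and $X_1X_2-X_2X_1=\partial_2$. Plancherel's formula, with the unitary Fourier transform, therefore gives

$$
\mu=\frac12\int_{\mathbb R^d}\xi_2\big(1+|\xi|^4-8\xi_1^2|\xi|^2\big)|\hat\psi(\xi)|^2d\xi .
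$$

For $\psi=e^{\pm ikx_2}\psi_0$ this is $\pm\frac12k^5\|\psi_0\|^2+\mathcal O(k^4)$. After normalization we can fix two solutions of (14), one with $\mu=1$ and one with $\mu=-1$.

*Step 2: balancing the failure of reciprocity.* Multiply $r$ by a fixed cutoff and add multiples of a fixed interior bump. In this way we may assume that $r_j\in V$ and $r=0$ in $B_0$, with the same trace and with $C^2$ norm at most $C\varepsilon$. Put

$$
\rho:=\int_{\partial\Omega}(q_1r_2-q_2r_1)\,ds,\qquad\tau:=|\rho|^{1/2}\le C\sqrt\varepsilon ,
$$

and choose the solution of (14) for which $\rho+\tau^2\mu=0$. Define

$$
\varphi_j:=u_j+r_j+\tau w_j,\qquad J_j^0:=\nabla u_j+\tau(\nabla w_j+s\nabla u_j).
$$

Then $\partial_t\varphi_j=\operatorname{div}J_j^0$ and $J_j^0\cdot n=q_j$. The residuals

$$
R_j^0:=J_j^0-(1+\tau s)\nabla\varphi_j=-\nabla r_j-\tau^2s\nabla w_j
$$

have Lipschitz norm $\mathcal O(\varepsilon)$, and so does

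$$
\Theta:=R_1^0\cdot\nabla\varphi_2-R_2^0\cdot\nabla\varphi_1=J_1^0\cdot\nabla\varphi_2-J_2^0\cdot\nabla\varphi_1 .
$$

A symmetric conductivity would require $\Theta=0$. Integration by parts shows that, at every time,

$$
\int_\Omega\Theta\,dx=\rho+\tau^2\mu+\tau\int_\Omega(u_1\partial_tw_2-u_2\partial_tw_1)\,dx=0 . \tag{15}
$$

The last integral vanishes because, by (14), both $\int u_1\partial_tw_2$ and $\int u_2\partial_tw_1$ equal $-\int s\nabla u_1\cdot\nabla u_2$.

*Step 3: a divergence equation.* There is a bounded linear map that takes a Lipschitz function $\Theta$ of mean zero to a Lipschitz field $Y$ with

$$
\operatorname{div}Y=\Theta\ \text{ in }\Omega,\qquad Y=0\ \text{ on }\partial\Omega . \tag{16}
$$

To see this, split $\Theta$ by a fixed partition of unity. In a boundary box where $\Omega$ is given by $x_d>\ell(x')$, assign to the piece $\Theta_k$ the field

$$
\zeta(x_d)\,e_d\int_{\ell(x')}^{x_d}\Theta_k(x',y)\,dy .
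$$

Here $\zeta=1$ up to a level strictly above the graph, and $\zeta=0$ near the top of the box. This field is Lipschitz and vanishes on $\partial\Omega$. Its divergence is Lipschitz and equals $\Theta_k$ near $\partial\Omega$.

What remains has mean zero and is supported in a fixed compact subset of $\Omega$. Transferring mass by fixed bumps along chains of cubes reduces the problem to functions of mean zero supported in a cube. There, take one dimensional bumps $\zeta_k$ of integral one, and put $\Theta^{(0)}=\Theta$ and

$$
\Theta^{(k)}=\zeta_1(x_1)\cdots\zeta_k(x_k)\int\Theta\,dx_1\cdots dx_k .
$$

The components $Y_k=\int_{-\infty}^{x_k}(\Theta^{(k-1)}-\Theta^{(k)})\,dx_k$ solve the problem.

By (15) we thus obtain a periodic solution $Y$ of (16) with Lipschitz norm $\mathcal O(\varepsilon)$.

*Step 4: a symmetric conductivity.* For small $\varepsilon$ the gradients $\nabla\varphi_j$ are uniformly independent. Let $a_1,a_2$ be the dual basis in their span, so that $a_i\cdot\nabla\varphi_j=\delta_{ij}$. With $a\wedge b:=ab^T-ba^T$, define

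$$
P_1:=-(Y\cdot\nabla\varphi_1)\,a_1\wedge a_2,\qquad P_2:=Y\wedge a_1,\qquad(K_j)_l:=\sum_k\partial_k(P_j)_{kl}.
$$

The $P_j$ are antisymmetric, Lipschitz, and zero on $\partial\Omega$. Hence $\int_\Omega K_j\cdot\nabla v\,dx=0$ for all $v\in V$, and $|K_j|\le C\varepsilon$. Direct calculation gives $P_1\nabla\varphi_2-P_2\nabla\varphi_1=-Y$. Taking the divergence,

$$
K_1\cdot\nabla\varphi_2-K_2\cdot\nabla\varphi_1=-\Theta .
$$

The corrected residuals $R_j:=R_j^0+K_j$ therefore satisfy $R_1\cdot\nabla\varphi_2=R_2\cdot\nabla\varphi_1$. It follows that

$$
B:=\sum_j\big(R_ja_j^T+a_jR_j^T\big)-\sum_{i,j}(R_i\cdot\nabla\varphi_j)\,a_ia_j^T
$$

is symmetric, with $B\nabla\varphi_j=R_j$ and $|B|\le C\varepsilon$.

Set $A:=(1+\tau s)I+B$. Then $A\nabla\varphi_j=J_j^0+K_j$, so $\varphi$ solves (1) with conductivity $A$ and has trace $u+r$. Since $|\tau s|\le C\sqrt\varepsilon$ and $|B|\le C\varepsilon$, the field $A$ takes values in $\mathcal K_1$ when $\varepsilon\le c\kappa^2$. If $\rho=0$, then $\tau=0$ and $A$ is independent of time. Lemma 2.1 now implies

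**Theorem 3.3.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain, with the currents (12). There is $c>0$ such that, for every $0<\kappa<1$ and every $r$ with $\|r\|_{C^2(\mathbb R^d)}\le c\kappa^2$, the data $\varphi^*=u+r$ satisfy*

$$
D=0,\qquad S\ge\langle r,g\rangle_\partial^2 .
$$

*For such data, $D=S$ if and only if $\langle r,g\rangle_\partial=0$.*

Fix a smooth compactly supported $r^0$ with $\|r^0-g\|_\partial\le1/2$. Fix $0<c_1\le1$ so small that the theorem applies to $r=c_1\kappa^2r^0$. For these data

$$
\sqrt S-\sqrt D\ge c_1\kappa^2/2 ,
$$

so the order of $\gamma$ in Theorem 2.1 cannot be improved.

**Remark 3.1** (Other currents). Suppose only that the harmonic functions $u_1,u_2$ extend to $C^2(\mathbb R^d)$ and have independent gradients on $\bar\Omega$. Then Theorem 3.3 holds with radius $c\kappa^4$, where $c$ also depends on $u$. Take a real $\psi\in C_c^\infty(B_0)$ with $\|\Delta\psi\|=1$, and use

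$$
(\psi_1,\psi_2)=\psi\,(\cos t,\pm\sin t),\quad w_j=\Delta\psi_j,\quad s=0,\quad J_j^0=\nabla u_j+\tau\nabla\partial_t\psi_j .
$$

Again $\mu=\pm1$, and (15) holds because the $u_j$ are harmonic. The residuals are now $\mathcal O(\sqrt\varepsilon)$, and Steps 3 and 4 give $|B|\le C\sqrt\varepsilon$.

**Remark 3.2** (Finite elements). Discretizing the state does not remove the gap. Replace $V$ by increasing finite dimensional subspaces with dense union, and take the data of Theorem 3.3. Galerkin solutions satisfy (13), so every discrete stationary value is at least $\langle r,g\rangle_\partial^2$. For fixed $T$ and a fixed control, the Galerkin solutions converge in $L^2(0,T;V)$, and the constant in (2) is independent of the subspace. The discrete long time values therefore tend to zero.

### 3.3. Regularization Error

The gaps of the exact and the regularized problem might cancel in the error estimate. We show that they need not. Keep the currents (12), let $\kappa\le1/2$, and take

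$$
\varphi^*=u+\varepsilon g,\qquad\varepsilon\ge\kappa^2 . \tag{17}
$$

By (13), stationary states have cost $h(\varphi)=\varepsilon^2+\|\varphi-u\|_\partial^2$. The control $\sigma\equiv1$ minimizes both $h$ and $p$. By Lemma 2.1,

$$
S=\varepsilon^2,\qquad E=S_\delta-S=-\delta|\Omega| .
$$

The periodic solution with trace $u+c_1\kappa^2r^0$ gives

$$
\sqrt D\le\|\varepsilon g-c_1\kappa^2r^0\|_\partial\le\varepsilon-c_1\kappa^2/2,
$$

and hence

$$
S-D\ge c_1\varepsilon\kappa^2/2 . \tag{18}
$$

Next we show that a regularization of order $\varepsilon\kappa^2$ removes this advantage. Use the notation of Section 2.2. We have

$$
\|q\|_\partial\langle\tilde\varphi,g\rangle_\partial=\int_\Omega(\nabla u_1\cdot\nabla\tilde\varphi_2-\nabla u_2\cdot\nabla\tilde\varphi_1)\,dx .
$$

Test (4) for $j=2$ with $u_1$ and for $j=1$ with $u_2$, subtract, and average in time. The right hand sides cancel, leaving

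$$
\|q\|_\partial\big[\langle\tilde\varphi,g\rangle_\partial\big]=\Big[\int_\Omega(\sigma-1)(\nabla\tilde\varphi_1\cdot\nabla u_2-\nabla\tilde\varphi_2\cdot\nabla u_1)\,dx\Big]+\mathcal O(1/T).
$$

By (5), the first term on the right is at most $C[\|\sigma-1\|^2]$. Since $1-\sqrt{1-y^2}\ge y^2/2$, this is at most $C\kappa^2[p(\sigma)]$.

Also $h(\varphi)\ge\varepsilon^2-2\varepsilon\langle\tilde\varphi,g\rangle_\partial$. Thus there is $C_1$ such that, with $\delta_0:=C_1\varepsilon\kappa^2$,

$$
[h(\varphi)+\delta_0p(\sigma)]\ge\varepsilon^2-\mathcal O(\varepsilon/T) \tag{19}
$$

for all controls.

The function $\Phi(\delta):=D_\delta+\delta|\Omega|$ is a limit of infima of affine functions of $\delta$, so it is concave. Lemma 2.1 gives $\Phi(0)=D$, and (19) gives $\Phi(\delta_0)\ge S$. For $0<\delta\le\delta_0$, concavity and (18) yield

$$
(D_\delta-D)-E=\Phi(\delta)-\Phi(0)\ge\frac\delta{\delta_0}(S-D)\ge\frac{c_1}{2C_1}\,\delta .
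$$

Finally $D_\delta\le D$, because $p\le|\Omega|$. This proves

**Theorem 3.4.** *Let $\Omega$ and the currents be as in Theorem 3.3. There are $c,C_1>0$ such that, for $0<\kappa\le1/2$, the data (17), and every $0<\delta\le C_1\varepsilon\kappa^2$, the regularization of Example 2.1 satisfies*

$$
E=-\delta|\Omega|,\qquad\Big|\lim_{T\to\infty}\tilde E/T\Big|\le(1-c)|E| .
$$

For impedance tomography, the identification of the two errors in [5, Theorem 2.1] therefore does not extend beyond its long time assumption, even to leading order as $\delta\to0$. For the fixed data $\varphi^*=u+g$ and $\delta=C_1\kappa^2$, the two errors differ by at least a constant times $\kappa^2$. The remainder in Theorem 2.1 above is thus of optimal order.

## References

[1] G. Akagi and T. Oka. Space-time homogenization for nonlinear diffusion. arXiv:2007.09977, 2020.

[2] G. Allaire. *Shape optimization by the homogenization method*. Applied Mathematical Sciences 146. Springer, 2002.

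[3] G. Allaire, A. Münch, and F. Periago. Long time behavior of a two-phase optimal design for the heat equation. *SIAM J. Control Optim.*, 48:5333–5356, 2010.

[4] K. Astala, T. Iwaniec, and G. Martin. *Elliptic partial differential equations and quasiconformal mappings in the plane*. Princeton University Press, 2009.

[5] J. Carlsson, M. Sandberg, and A. Szepessy. Symplectic Pontryagin approximations for optimal design. *ESAIM: M2AN*, 43:3–32, 2009.

[6] F. Colonius. *Optimal periodic control*. Lecture Notes in Mathematics 1313. Springer, 1988.

[7] G. Lance, E. Trélat, and E. Zuazua. Shape turnpike for linear parabolic PDE models. arXiv:1912.02621, 2019.

[8] J. Li, Y. Li, P.-C. Cao, et al. Reciprocity of thermal diffusion in time-modulated systems. arXiv:2103.11164, 2021.

[9] K. Miller. Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients. *Arch. Rational Mech. Anal.*, 54:105–117, 1974.

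[10] R. Nevanlinna. Über Riemannsche Flächen mit endlich vielen Windungspunkten. *Acta Math.*, 58:295–373, 1932.

[11] K. Nyström. A counterexample to the global $\mathrm L^2$ Dirichlet estimate for parabolic equations with symmetric coefficients. arXiv:2612.14813, 2026.

[12] D. Torrent, O. Poncelet, and J.-C. Batsale. Nonreciprocal thermal material by spatiotemporal modulation. *Phys. Rev. Lett.*, 120:125501, 2018.

[13] E. Trélat and E. Zuazua. Turnpike in optimal control and beyond: a survey. arXiv:2503.20342, 2025.
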